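\documentclass[a4paper, 11pt]{amsart}
\usepackage{amssymb,array}
\usepackage[margin=1in]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dft}{def}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Quantum capacity of random channels with small environment]{Asymptotic quantum capacity and additivity violation for random quantum channels with small environment}
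\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random quantum channel, Complementary channel, Quantum capacity, Free probability}

\begin{abstract}
We ask by how much the output entropy of a random quantum channel can exceed that of its complementary channel, on mixed inputs and over arbitrarily many uses. The optimal rate is the quantum capacity. The channel is Haar distributed, with output dimension $n$, environment dimension $k$ and input dimension $\sim tkn$. Here $t\in(0,1)$ is fixed, and we let first $n$ and then $k$ tend to infinity. We show that, almost surely, the capacity is $\log n-(1-t)\log k-h(t)+o(1)$, where $h$ is the binary entropy. A product of conjugate channels has the same rate per factor. On the other hand, for every $t$ and all large $k$, almost surely for large $n$, the channel violates the additivity of the quantum capacity together with an erasure channel of zero capacity. For large $k$, no partner that stays fixed as $n\to\infty$ gives a violation above an absolute constant.
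\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
On a pure input, a channel $\Phi$ and its complementary channel $\Phi^C$ have the same output entropy. On a mixed input the two entropies may differ, and their difference is the coherent information
\[
I_c(\rho,\Phi)=S(\Phi(\rho))-S(\Phi^C(\rho)).
\]
By the theorem of Lloyd, Shor and Devetak \cite{devetak}, the quantum capacity of $\Phi$ is
\begin{equation}\label{eq:LSD}
Q(\Phi)=\sup_{r\geq1}\ \frac1r\max_\rho I_c(\rho,\Phi^{\otimes r}).
\end{equation}
The supremum over $r$ makes $Q$ hard to evaluate. It can be dropped for degradable channels \cite{devetak-shor}, and recent preprints treat channels of low noise \cite{lownoise1,lownoise2}. Smith and Yard \cite{smith-yard} discovered that $Q$ is not additive, by pairing a specially designed channel with an erasure channel. Leditzky, Leung, Siddhu, Smith and Smolin \cite{llsss} found a much simpler family which violates additivity with erasure channels, and suggested that the phenomenon is widespread. To prove that it occurs for a \emph{typical} channel, one needs an upper bound on \eqref{eq:LSD} for a channel without any structure.

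Random channels have mostly been studied through their minimum output entropy. Hayden and Winter \cite{hayden-winter} and Hastings \cite{hastings} obtained additivity violations by sending a Bell state through $\Phi\otimes\bar\Phi$; see \cite{cn1,bcn} for the exact asymptotics. Collins, Fukuda and Nechita \cite{cfn} compared this model, $U\otimes\bar U$, with $U\otimes U$, $U\otimes U^*$ and $U\otimes U^T$. They also computed, on a mixed Bell state, the different output spectra of $\Phi\otimes\bar\Phi$ and of its complementary channel, and they proposed to study mixed inputs adapted to the channel.

This suggests the question of the present paper. \emph{How large can the entropy difference between the two outputs be made, when all adapted mixed inputs and any number of copies are allowed? Does it help to pair the channel with its conjugate, or with something else?}

Little seems to be known about this. Singh and Datta \cite{singh-datta} proved that a random channel whose output is larger than its environment almost surely has positive capacity. For tensor powers of random channels, Fukuda and Nechita studied inputs independent of the channel \cite{fn-inputs} and additivity rates for the minimum output entropy \cite{fn-rates}. Culf and Albert \cite{culf-albert} treat a different, bosonic model, in which the sender does not know the realization of the channel.

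\subsection{Results}
We work in the regime of \cite{cfn}. The Haar random channel $\Phi_n$ has output dimension $n$, environment dimension $k$ and input dimension $d_n\sim tkn$. The parameters $k$ and $t\in(0,1)$ are fixed while $n\to\infty$, and the statements below hold almost surely in this limit. Logarithms are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$.

Our main result, Theorem \ref{thm:capacity}, is that
\begin{equation}\label{eq:main}
Q(\Phi_n)=\log n-(1-t)\log k-h(t)+o(1),
\end{equation}
where the error, measured after $n\to\infty$, tends to zero as $k\to\infty$ with $t$ fixed. This exceeds the rate of the maximally mixed input by at least $t\log k-h(t)-o(1)$, and it is reached by an explicit adapted input on a single copy. Each of the four product models of \cite{cfn} has twice the capacity \eqref{eq:main}. At this precision, conjugation gives no advantage.

An erasure channel does give one. Let $\cE_k$ erase a $k$-dimensional input with probability $1/2$, so that $Q(\cE_k)=0$. For every $t$ and all $k\geq k_0(t)$, Theorem \ref{thm:violation} states that
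\[
\liminf_{n\to\infty}\big[Q(\Phi_n\otimes\cE_k)-Q(\Phi_n)-Q(\cE_k)\big]\geq\frac{t(1-t)}{110}.
\]
In this regime, therefore, the regularized quantum capacity is non-additive with probability tending to one. The order of the violation is optimal: for large $k$, no partner that stays fixed as $n\to\infty$ gains more than $4$ (Theorem \ref{thm:partner}).

The difficulty lies in the upper bound, since $r\to\infty$ in \eqref{eq:LSD} comes before $n\to\infty$. Neither the transposition bound nor degradable extensions can give \eqref{eq:main}; see Remarks \ref{rem:twoway} and \ref{rem:degradable}. Our starting point is that an input with large coherent information has nearly maximal entropy. On such inputs the complementary channel can be replaced by its free limit, one copy at a time, with an error which does not depend on the size of the remaining system. We then compare the free limit with a depolarizing channel, to which King's method \cite{king} applies. Only convergence of moments is used. Moments also replace norm convergence in the work of Shou and Gorshkov \cite{shou-gorshkov} on the minimum output entropy, where the channel is modified for this purpose.

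Section \ref{sec:review} fixes the model and collects known tools. Section \ref{sec:adapted} introduces the adapted inputs and computes their outputs. The free limit is studied in Section \ref{sec:limit}, and the capacity is evaluated in Section \ref{sec:capacity}. Section \ref{sec:violation} deals with additivity.

\section{Review on random channels and entropy inequalities}\label{sec:review}

\subsection{Random quantum channels}
Fix $k\geq2$ and $t\in(0,1)$. The input, environment and output spaces are $X=\C^{d_n}$, $A=\C^k$ and $N=\C^n$. An isometry $V_n:X\to A\otimes N$ defines the channels
\[
\Phi_n(\rho)=\Tr_A[V_n\rho V_n^*],\qquad \Phi_n^C(\rho)=\Tr_N[V_n\rho V_n^*].
\]
Let $e_{ij}$ be the matrix units of $\M_k$, and write $P_n=V_nV_n^*=\sum_{i,j}e_{ij}\otimes P_{ij}$. We denote by $\tr$ the normalized trace. Let $(\mathcal M,\tau)$ be the tracial free product of $\M_k$ and of the algebra generated by a projection $p$ with $\tau(p)=t$.

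\begin{definition}
The sequence $(\Phi_n)$ is \emph{$(k,t)$-admissible} if the normalized trace of every word in $P_n$ and the $e_{ij}\otimes\I_n$ converges to the trace of the same word in $p$ and the $e_{ij}$.
\end{definition}

The Haar random channel is obtained by taking for $V_n$ the first $d_n$ columns of a Haar unitary $U_n\in\mathcal U(kn)$, where $d_n/(kn)\to t$. By Voiculescu's asymptotic freeness theorem \cite{voiculescu}, in its almost sure form \cite[Section 4.3]{hiai-petz}, this sequence is almost surely admissible. So are the sequences built from $\bar U_n$, $U_n^*$ and $U_n^T$, since these matrices are Haar distributed too. Randomness plays no further role.

For an admissible sequence, the blocks $P_{ij}\in(\M_n,\tr)$ converge in distribution to variables $p_{ij}$ with free cumulants
\begin{equation}\label{eq:cyclic}
\kappa_m(p_{i_1j_1},\dots,p_{i_mj_m})=k^{1-m}\kappa_m\,\delta_{j_1i_2}\delta_{j_2i_3}\cdots\delta_{j_mi_1};
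\end{equation}
see \cite[Lecture 14]{nica-speicher}. Here $\kappa_m$ is the $m$-th free cumulant of $p$:
\[
\kappa_1=t,\quad\kappa_2=t(1-t),\quad\kappa_3=t(1-t)(1-2t),\quad\kappa_4=t(1-t)(1-5t+5t^2).
\]

\subsection{Entropy inequalities}
Systems named by Roman capitals are finite dimensional, and subscripts denote marginals. We write $\pi_A$ for the maximally mixed state on $A$, $D(\cdot\|\cdot)$ for the relative entropy, and $S(A|B)=S(AB)-S(B)$. The \emph{entropy deficit} of a state $\rho$ on $R$ is
\[
\dft(\rho)=\log\dim R-S(\rho).
\]
We freely use data processing, the Araki--Lieb inequality, the concavity of $S(A|B)$, Uhlmann's theorem and the Fuchs--van de Graaf inequalities \cite{wilde}. We also need three standard facts.

First, a mixture $\rho=\sum_xq_x\rho_x$ of $m$ states satisfies
\begin{equation}\label{eq:mixing}
\textstyle\sum_xq_x\dft(\rho_x)\leq\dft(\rho)+\log m.
\end{equation}
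Second, for states $\rho,\sigma$ and a self-adjoint $Y$,
\begin{equation}\label{eq:gibbs}
\Tr[\rho Y]\leq D(\rho\|\sigma)+\log\Tr[\sigma e^Y].
\end{equation}
This is the classical Gibbs inequality, applied after measuring $Y$. Third, by Alicki and Fannes \cite{alicki-fannes}, two states on $A\otimes B$ with $\|\rho-\sigma\|_1\leq\delta\leq1/2$ satisfy
\begin{equation}\label{eq:AF}
|S(A|B)_\rho-S(A|B)_\sigma|\leq4\delta\log k+2h(\delta),
\end{equation}
whatever the dimension of $B$.

\subsection{The depolarizing channel}
Let $\Delta(\rho)=t\rho+(1-t)\Tr[\rho]\,\pi_A$. If $\Pi$ is a projection of rank $l$, then
\begin{equation}\label{eq:flat}
S(\Delta(\Pi/l))=h(t)+t\log l+(1-t)\log k-g\big((1-t)l/k\big),
\end{equation}
where $g(x)=(t+x)\log(t+x)-t\log t-x\log x\geq0$. The value for $l=1$ is
\begin{equation}\label{eq:s}
s_{k,t}=(1-t)\log k+h(t)-g\big((1-t)/k\big).
\end{equation}
It is the entropy of the probability vector $\nu=(t+\frac{1-t}k,\frac{1-t}k,\dots,\frac{1-t}k)$. The last term of \eqref{eq:s} tends to zero as $k\to\infty$.

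The next lemma is contained in \cite[Section 5]{king}. We recall how it follows from King's decomposition of $\Delta$.

\begin{lemma}[King]\label{lem:king}
For every state $\xi$ on $A\otimes B$ there is an orthonormal basis $(v_x)$ of $A$ such that the operators $\xi_x=k\langle v_x|\xi|v_x\rangle$ are states on $B$ and
\[
S\big((\Delta\otimes\id)(\xi)\big)\geq s_{k,t}+\frac1k\sum_xS(\xi_x).
\]
\end{lemma}

\begin{proof}
Fix an eigenbasis of $\xi_A$. By \cite[Lemma 8]{king}, $\Delta$ is a convex combination of channels $\cD=t\id+(1-t)\cD_0$, each followed by a unitary conjugation, where $\cD_0$ is the pinching in a basis $(v_x)$ unbiased with respect to the fixed one. By concavity, one of these channels satisfies $S(\Delta\xi)\geq S(\cD\xi)$; we omit the identity on $B$.

Put $Z=\sum_xe^{2\pi ix/k}\proj{v_x}$. Then $\cD\xi$ and $\cD_0\xi$ are mixtures of the states $Z^j\xi Z^{-j}$, $0\leq j<k$, with weights $\nu$ and with uniform weights respectively. Data processing gives
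\[
S(\cD_0\xi)-S(\cD\xi)=D(\cD\xi\|\cD_0\xi)\leq\log k-s_{k,t}.
\]
Since the basis is unbiased, $\Tr\xi_x=1$ and $S(\cD_0\xi)=\log k+\frac1k\sum_xS(\xi_x)$.
\end{proof}

\section{Adapted mixed Bell states}\label{sec:adapted}

Let $1\leq l\leq k$ and $F=\C^l$, and let $\phi_l=l^{-1/2}\sum_{a\leq l}|a\rangle|a\rangle\in A\otimes F$. We pull this Bell state back through the isometry, which gives the following state on $X\otimes F$:
\[
\rho_n^{(l)}=\frac1{z_n}\sum_{a,b\leq l}V_n^*(e_{ab}\otimes\I_n)V_n\otimes e_{ab},\qquad z_n=\sum_{a\leq l}\Tr P_{aa}\sim ltn.
\]
For $l=1$ it is an input of $\Phi_n$ alone. Let $\sigma=V_n\rho_n^{(l)}V_n^*$, a state on $A\otimes N\otimes F$, and put
\[
\eta_{k,t}=\frac4{3k}+\frac1{tk^2}.
\]

\begin{proposition}\label{prop:adapted}
For a $(k,t)$-admissible sequence, as $n\to\infty$,
\begin{align}
\sigma_{AF}&\longrightarrow t\proj{\phi_l}+(1-t)\,\pi_A\otimes\pi_F,\label{eq:AFlimit}\\
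\liminf\,[S(\sigma_{NF})-\log(nl)]&\geq-\log\Big(1+(1-t)(1+3t)\frac lk+\frac1{tk^2}\Big),\label{eq:NF}\\
\liminf\,[S(\sigma_N)-\log n]&\geq-\eta_{k,t}.\label{eq:N}
\end{align}
\end{proposition}

For $l=k$, the state $\sigma_{AF}$ is the output of $\Phi_n^C\otimes\bar\Phi_n^C$ on the Bell state, and \eqref{eq:AFlimit} is due to Collins and Nechita \cite{cn1}.

\begin{proof}
In terms of blocks,
\[
\sigma=\frac1{z_n}\sum_{i,j\leq k}\ \sum_{a,b\leq l}e_{ij}\otimes P_{ia}P_{bj}\otimes e_{ab}.
\]
By \eqref{eq:cyclic}, $\tr[P_{ia}P_{bj}]\to t^2\delta_{ia}\delta_{bj}+k^{-1}t(1-t)\delta_{ab}\delta_{ij}$, which is \eqref{eq:AFlimit}. Next,
\[
nl\Tr[\sigma_{NF}^2]\longrightarrow\frac1{lt^2}\sum_{i,j\leq k}\ \sum_{a,b\leq l}\ \lim_n\tr[P_{ia}P_{bi}P_{jb}P_{aj}].
\]
We expand each limit over the $14$ non-crossing partitions of $\{1,2,3,4\}$ and sum over the indices, using \eqref{eq:cyclic}. In the following table, singletons are not written.
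\[
\begin{array}{c|c|c}
\text{partitions}&\text{number of index choices}&\text{weight of one choice}\\\hline
\text{only singletons}&l&t^4\\
\{12\};\ \{34\}&lk&t^2\kappa_2/k\\
\{13\};\ \{14\};\ \{23\};\ \{24\}&l^2&t^2\kappa_2/k\\
\{12\}\{34\}&lk^2&\kappa_2^2/k^2\\
\{14\}\{23\}&l^2k&\kappa_2^2/k^2\\
\{123\};\ \{124\};\ \{134\};\ \{234\}&l&t\kappa_3/k^2\\
\{1234\}&lk&\kappa_4/k^3
\end{array}
\]
The total is $l(t^2+\kappa_2)^2+l^2k^{-1}(4t^2\kappa_2+\kappa_2^2)+lk^{-2}(4t\kappa_3+\kappa_4)$. Hence
\[
nl\Tr[\sigma_{NF}^2]\longrightarrow1+(1-t)(1+3t)\frac lk+\frac{(1-t)(1-t-3t^2)}{tk^2},
\]
and \eqref{eq:NF} follows from $S(\rho)\geq-\log\Tr\rho^2$.

Finally, $\sigma_N$ is a mixture of the states proportional to $\sum_iP_{ia}P_{ai}$, $a\leq l$. The computation for $l=1$ applies to each of them. Concavity and $(1-t)(1+3t)\leq4/3$ give \eqref{eq:N}.
\end{proof}

\section{The free limit of the complementary channel}\label{sec:limit}

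\subsection{Description of the limit}
We use the standard structure of a free product \cite{vdn}. Put $u=(p-t)/\sqrt{t(1-t)}$. The space $\cH=L^2(\mathcal M,\tau)$ is spanned by $1$ and by the words which alternate between $u$ and traceless matrices of $\M_k$. Let $\cK$ be the closed span of $1$ and of the words which begin with a traceless matrix. Let $\cG$ be the closed span of $1$ and of the words which begin with $u$. Freeness gives the following two facts.
\begin{enumerate}
\item The maps $W_1\zeta=\zeta$ and $W_0\zeta=u\zeta$ are isometries from $\cK$ to $\cH$, and $\cH=W_1\cK\oplus W_0\cK$.
\item Multiplication is a unitary map from $L^2(\M_k,\tr)\otimes\cG$ onto $\cH$.
\end{enumerate}
We identify $L^2(\M_k,\tr)$ with $A\otimes A'$, where $A'=\C^k$, so that $\M_k$ acts on $A$ and the identity matrix becomes the Bell vector $\phi_k$. Since $u\cK\subset\cG$,
\[
\cH=A\otimes A'\otimes\cG,\qquad W_0\cK\subset\phi_k\otimes\cG.
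\]
The isometry $W=\sqrt t\,W_1+\sqrt{1-t}\,W_0$ satisfies $W\zeta=t^{-1/2}p\zeta$. As $pu$ is a multiple of $p$, its range is $p\cH$, that is, $WW^*=p$. The \emph{limit channel} is defined on density operators of $\cK$ by
\[
\Lambda(\omega)=\Tr_{A'\cG}[W\omega W^*].
\]

Let $\omega$ be a state on $\cK\otimes B$, with a purification $\zeta\in\cK\otimes B\otimes\cL$. For the rest of this section we write
\[
\xi=W_1\zeta,\qquad w=W_0\zeta,\qquad C=\Tr_{A'\cG\cL}|\xi\rangle\langle w|.
\]
The unit vectors $\xi$ and $w$ both have marginal $\omega_B$ on $B$, and $w_{AB}=\pi_A\otimes\omega_B$. Also $\Tr_AC=0$, because $W_0^*W_1=0$. Therefore
\begin{equation}\label{eq:split}
\rho:=(\Lambda\otimes\id)(\omega)=\hat\rho+\Gamma,\qquad\hat\rho=(\Delta\otimes\id)(\xi_{AB}),\qquad\Gamma=\sqrt{t(1-t)}\,(C+C^*).
\end{equation}

\subsection{Comparison with the depolarizing channel}
The interference term $\Gamma$ need not be small. We first bound the entropy that it can remove. We then show that a large interference term forces $\hat\rho$ to have more entropy than is removed.

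\begin{lemma}\label{lem:interference}
With the notation of \eqref{eq:split}, for every $\ell>0$,
\[
S(\hat\rho)-S(\rho)\leq\sqrt{t(1-t)}\,\|C\|_1\big(2+\log(1+\ell^2)\big)+\frac2\ell.
\]
In particular, $S(\rho)\geq S(\hat\rho)-3$.
\end{lemma}

\begin{proof}
We restrict $B$ to the support of $\omega_B$ and put $\sigma=\pi_A\otimes\omega_B$, so that $\hat\rho\geq(1-t)\sigma>0$. Let $T=(1-t)\ell^2$ and $\mu=\sigma+\hat\rho/T$. Since $\Tr_A\Gamma=0$, we have $\Tr[\Gamma\log\sigma]=0$, and so
\begin{equation}\label{eq:three}
S(\hat\rho)-S(\rho)=D(\rho\|\hat\rho)+\Tr[\Gamma(\log\hat\rho-\log\mu)]+\Tr[\Gamma(\log\mu-\log\sigma)].
\end{equation}
We bound the three terms in turn.

{\bf Step 1:} The derivative of the logarithm at $\hat\rho$ is
\[
\mathcal J(Y)=\int_0^\infty(\hat\rho+s)^{-1}Y(\hat\rho+s)^{-1}\,ds.
\]
This map is positive and self-adjoint, and $\mathcal J(\hat\rho)=\I$. The operators $\hat\rho\pm\Gamma$ are positive, being marginals of the vectors $\sqrt t\,\xi\pm\sqrt{1-t}\,w$. Hence $\|\mathcal J(\Gamma)\|_\infty\leq1$. If $\rho>0$, operator concavity gives $\log\rho\leq\log\hat\rho+\mathcal J(\Gamma)$, and thus
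\[
D(\rho\|\hat\rho)\leq\Tr[\rho\,\mathcal J(\Gamma)]=\Tr\Gamma+\Tr[\Gamma\mathcal J(\Gamma)]\leq\|\Gamma\|_1.
\]
For singular $\rho$, replace $\Gamma$ by $(1-\delta)\Gamma$ and let $\delta\to0$.

{\bf Step 2:} We have $\hat\rho\leq T\mu\leq(1+\ell^2)\hat\rho$. By operator monotonicity, the spectrum of $\log\hat\rho-\log\mu$ lies in an interval of length $\log(1+\ell^2)$. Since $\Gamma$ is traceless, the second term of \eqref{eq:three} is at most $\frac12\|\Gamma\|_1\log(1+\ell^2)$.

{\bf Step 3:} Put $Y=\log\mu-\log\sigma$. The third term equals $2\sqrt{t(1-t)}\,\mathrm{Re}\langle w|Y|\xi\rangle$, so it is at most $2\sqrt{t(1-t)}\,\|Y\sigma^{1/2}\|_2$. Let $\mu_i$ and $\sigma_j$ be the eigenvalues of $\mu$ and $\sigma$, and let $c_{ij}$ be the squared moduli of the overlaps of their eigenvectors. From $\log^2x\leq x+x^{-1}-2$ and $\mu^{-1}\leq\sigma^{-1}$ we get
\[
\|Y\sigma^{1/2}\|_2^2=\sum_{i,j}c_{ij}\,\sigma_j\log^2\frac{\mu_i}{\sigma_j}\leq\Tr\mu+\Tr[\sigma\mu^{-1}\sigma]-2\leq\frac1T.
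\]
The third term is therefore at most $2\sqrt t/\ell\leq2/\ell$.

Adding the three bounds and using $\|\Gamma\|_1\leq2\sqrt{t(1-t)}\,\|C\|_1$ proves the inequality. For the last assertion, take $\ell=2$ and use $\|C\|_1\leq1$ and $t(1-t)\leq1/4$.
\end{proof}

From now on,
\begin{equation}\label{eq:eps}
\eps_k=\frac{\big(2+\log(1+\log^2k)\big)^2+4}{2\log k}+\frac1{\sqrt k}.
\end{equation}
This quantity does not depend on $t$, and it tends to zero as $k\to\infty$.

\begin{theorem}\label{thm:free}
For every state $\omega$ on $\cK\otimes B$ there is a POVM on $\cK$ with $k^2$ outcomes, whose probabilities $q_x$ and conditional states $\omega_x$ on $B$ satisfy
\[
S\big((\Lambda\otimes\id)(\omega)\big)\geq s_{k,t}-\eps_k+\sum_xq_xS(\omega_x).
\]
\end{theorem}

\begin{proof}
{\bf Step 1:} Choose an orthonormal basis $(f_a)$ of $A'$ in which $\xi_{A'}$ has constant diagonal. Measuring $A'$ in this basis on the state $\xi$ gives a uniform outcome $a$ and conditional states $\xi^a$ on $A\otimes B$. Put $\hat\rho^a=(\Delta\otimes\id)(\xi^a)$. These states average to $\hat\rho$, and we let
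\[
\chi=S(\hat\rho)-\frac1k\sum_aS(\hat\rho^a).
\]
After the outcome $a$, measure $A$ in the basis given by Lemma \ref{lem:king} for $\xi^a$. Pulled back by $W_1$, the two measurements form a POVM on $\cK$ with $k^2$ outcomes, and
\begin{equation}\label{eq:kingplus}
S(\hat\rho)\geq\chi+s_{k,t}+\sum_xq_xS(\omega_x).
\end{equation}

{\bf Step 2:} We bound $\chi$ from below in terms of $y=\sqrt t\,\|C\|_1$. Let $Z$ be a unitary on $A\otimes B$ with $\|C\|_1=\Tr[ZC]=\langle w|Z|\xi\rangle$. The projection $\Pi=\sum_a\proj{\bar f_a}\otimes\proj{f_a}$ on $A\otimes A'$ fixes $\phi_k$, and hence fixes $w$. Therefore
\[
\|C\|_1^2\leq\|\Pi Z\xi\|^2=\frac1k\sum_a\Tr[\xi^aM_a],\qquad M_a=Z^*\big(\proj{\bar f_a}\otimes\I_B\big)Z.
\]
Since $\hat\rho^a\geq t\xi^a$, the measurement $(M_a)$ recovers $a$ from $\hat\rho^a$ with average probability $\alpha\geq y^2$.

Now $\chi$ is the relative entropy between $\frac1k\sum_a\proj a\otimes\hat\rho^a$ and the product of its marginals. The projection $\sum_a\proj a\otimes M_a$ has expectation $\alpha$ in the first state and $1/k$ in the second. We apply \eqref{eq:gibbs} to this projection multiplied by $\frac12\log k$, and obtain
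\begin{equation}\label{eq:guess}
\chi\geq\frac\alpha2\log k-\log\Big(1+\frac{\sqrt k-1}k\Big)\geq\frac{y^2}2\log k-\frac1{\sqrt k}.
\end{equation}

{\bf Step 3:} Put $b=2+\log(1+\log^2k)$. Lemma \ref{lem:interference} with $\ell=\log k$ gives $S(\rho)\geq S(\hat\rho)-by-2/\log k$. We combine this with \eqref{eq:kingplus} and \eqref{eq:guess}. The theorem follows because $by-\frac12y^2\log k\leq b^2/(2\log k)$.
\end{proof}

\section{Mixed inputs for arbitrarily many channels}\label{sec:capacity}

\subsection{Inputs of large conditional entropy}
The following proposition connects $\Phi_n^C$ with $\Lambda$. The essential point is that $n_0$ does not depend on the system $R$.

\begin{proposition}\label{prop:simulation}
Let $(\Phi_n)$ be $(k,t)$-admissible and let $K,\delta>0$. There is $n_0$ with the following property. For all $n\geq n_0$, all $R$, and all states $\rho$ on $X\otimes R$ with $S(X|R)\geq\log d_n-K$, there is a state $\omega$ on $\cK\otimes R$ such that $\omega_R=\rho_R$ and
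\[
\big|S\big((\Phi_n^C\otimes\Theta)(\rho)\big)-S\big((\Lambda\otimes\Theta)(\omega)\big)\big|\leq\delta
\]
for every channel $\Theta$ from $R$ to a system $B$.
\end{proposition}

\begin{proof}
Let $\gamma\in(0,1)$ be small and put $\beta=2(K+1)/\gamma$.

{\bf Step 1:} Let $H$ be self-adjoint on $A\otimes R$ with $\|H\|_\infty\leq1$. Define
\[
c(H)=\sup_\omega\Tr[H(\Lambda\otimes\id)(\omega)],\qquad H'=H-c(H)\I=\sum_{i,j}e_{ij}\otimes H'_{ij},
\]
where $\omega$ runs over the states on $\cK\otimes R$. Put $Y_n=V_n^*H'V_n$ and $Y=W^*H'W$. These operators and the blocks $H'_{ij}$ have norm at most $2$, and $Y\leq0$ by the choice of $c(H)$. For every $m$,
\[
\Tr[(\pi_X\otimes\rho_R)Y_n^m]=\frac{kn}{d_n}\sum_{i_1,j_1,\dots,i_m,j_m}\tr[P_ne_{i_1j_1}P_n\cdots e_{i_mj_m}P_n]\,\Tr[\rho_RH'_{i_1j_1}\cdots H'_{i_mj_m}].
\]
The sum has $k^{2m}$ terms, and the last factor has modulus at most $2^m$. By admissibility the expression converges as $n\to\infty$, \emph{uniformly} in $R$, $\rho_R$ and $H$. Since $W1=t^{-1/2}p$ and $WW^*=p$, the limit is the $m$-th moment of $Y$ in the state $\proj1\otimes\rho_R$, where $1\in\cK$ is the empty word.

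The norm bounds control the tail of the exponential series uniformly, and $e^{\beta Y}\leq\I$. Hence there is $n_0$, depending only on $\beta$ and on the sequence, such that
\[
\Tr[(\pi_X\otimes\rho_R)e^{\beta Y_n}]\leq e\qquad(n\geq n_0).
\]
Now $D(\rho\|\pi_X\otimes\rho_R)=\log d_n-S(X|R)\leq K$. So \eqref{eq:gibbs} gives
\begin{equation}\label{eq:support}
\Tr[H(\Phi_n^C\otimes\id)(\rho)]-c(H)=\Tr[\rho Y_n]\leq\frac{K+1}\beta=\frac\gamma2.
\end{equation}

{\bf Step 2:} The outputs of $\Lambda\otimes\id$ form a convex set with support function $c$. By \eqref{eq:support} and the Hahn--Banach theorem, there is a state $\omega'$ with
\[
\|(\Phi_n^C\otimes\id)(\rho)-(\Lambda\otimes\id)(\omega')\|_1\leq\gamma.
\]
In particular $\|\rho_R-\omega'_R\|_1\leq\gamma$. Fix a purification of $\omega'$. By Uhlmann's theorem, $\rho_R$ has a purification in the same space whose overlap with the fixed one is at least $1-\gamma/2$. Its marginal $\omega$ on $\cK\otimes R$ satisfies $\omega_R=\rho_R$ and $\|\omega-\omega'\|_1\leq2\sqrt\gamma$.

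The two output states in the statement thus have the same marginal on $B$, and they differ by at most $\gamma+2\sqrt\gamma$ in trace norm. By \eqref{eq:AF}, it suffices to choose $\gamma$ small in terms of $k$ and $\delta$.
\end{proof}

\subsection{The entropy of the environment}
Fix finitely many $(k,t)$-admissible sequences $(\Phi_n^{(1)}),\dots,(\Phi_n^{(m)})$. Nothing is assumed about how they are related to each other.

\begin{theorem}\label{thm:entropy}
For every $\lambda>0$ there is $n_0$ with the following property. Let $n\geq n_0$ and $r\geq0$, and let $\Theta_r$ be a tensor product of $r$ channels, each complementary to one of $\Phi_n^{(1)},\dots,\Phi_n^{(m)}$. Then every input $\rho$ satisfies
\[
S(\Theta_r(\rho))+\lambda\dft(\rho)\geq r\,(s_{k,t}-\eps_k-3\lambda\log k).
\]
\end{theorem}

\begin{proof}
Take $n_0$ from Proposition \ref{prop:simulation}, valid for all $m$ sequences, with
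\begin{equation}\label{eq:choice}
K=\frac{2\log k}\lambda,\qquad\delta=\lambda\log k.
\end{equation}
Call the left-hand side $G_r(\rho)$. We argue by induction on $r$, the case $r=0$ being trivial. Write $\Theta_r=\Phi_n^C\otimes\Theta_{r-1}$, where $\Theta_{r-1}$ maps $R$ to $B$. Then
\begin{equation}\label{eq:chain}
G_r(\rho)=G_{r-1}(\rho_R)+S(A|B)+\lambda\big(\log d_n-S(X|R)\big).
\end{equation}

Suppose first that $\log d_n-S(X|R)>K$. Since $S(A|B)\geq-\log k$, we get $G_r(\rho)\geq G_{r-1}(\rho_R)+\log k$. This suffices, as $s_{k,t}\leq\log k$.

Otherwise, let $\omega$ be given by Proposition \ref{prop:simulation}, and apply Theorem \ref{thm:free} to $(\id\otimes\Theta_{r-1})(\omega)$. The resulting POVM acts on $\cK$ only. Performed on $\omega$, it splits $\omega_R=\rho_R$ into a mixture $\sum_xq_x\rho_x$ of $k^2$ states, and
\[
S(\Theta_r(\rho))\geq s_{k,t}-\eps_k-\lambda\log k+\sum_xq_xS(\Theta_{r-1}(\rho_x)).
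\]
By \eqref{eq:mixing}, $\dft(\rho)\geq\dft(\rho_R)\geq\sum_xq_x\dft(\rho_x)-2\log k$. Hence
\[
G_r(\rho)\geq s_{k,t}-\eps_k-3\lambda\log k+\sum_xq_xG_{r-1}(\rho_x),
\]
and the induction hypothesis applies to each $\rho_x$.
\end{proof}

\begin{remark}
The term $\lambda\dft(\rho)$ cannot be dropped. By \eqref{eq:AFlimit} with $l=k$, the output of $\Phi_n^C\otimes\bar\Phi_n^C$ on the Bell state has limiting entropy $2s_{k,t}-h(t)+o(1)$ as $k\to\infty$. The theorem shows that, for large $k$, inputs of bounded deficit cannot reproduce this gain.
\end{remark}

\subsection{The quantum capacity}
We can now prove the main result. Recall that $s_{k,t}$ and $\eps_k$ are given by \eqref{eq:s} and \eqref{eq:eps}, and that $\eta_{k,t}=\frac4{3k}+\frac1{tk^2}$.

\begin{theorem}\label{thm:capacity}
Let $k\geq2$ and $t\in(0,1)$, and let $(\Phi_n^{(1)}),\dots,(\Phi_n^{(m)})$ be $(k,t)$-admissible. Then every limit point, as $n\to\infty$, of
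\[
\frac1m\,Q\big(\Phi_n^{(1)}\otimes\dots\otimes\Phi_n^{(m)}\big)-\big(\log n-s_{k,t}\big)
\]
in the extended real line lies in $[-\eta_{k,t},\eps_k]$. In particular, this holds almost surely for the Haar random channel $(m=1)$ and for the models $U\otimes\bar U$, $U\otimes U$, $U\otimes U^*$ and $U\otimes U^T$ $(m=2)$.
\end{theorem}

\begin{proof}
{\bf Step 1:} Feed each factor with its own state $\rho_n^{(1)}$. By Proposition \ref{prop:adapted}, the entropy of the environment tends to $s_{k,t}$, and that of the output is at least $\log n-\eta_{k,t}-o(1)$. Coherent information adds on product inputs, so the lower bound follows.

{\bf Step 2:} Let $\rho$ be any input for a product of $r$ of the channels. By the Araki--Lieb inequality and $d_n\leq kn$,
\[
S(N^r)\leq S(\rho)+r\log k\leq r\log n+2r\log k-\dft(\rho).
\]
We average this with the bound $S(N^r)\leq r\log n$, with weights $\lambda\in(0,1)$ and $1-\lambda$:
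\begin{equation}\label{eq:output}
S(N^r)\leq r\log n+2\lambda r\log k-\lambda\dft(\rho).
\end{equation}
The deficit cancels against the one in Theorem \ref{thm:entropy}. For $n\geq n_0(\lambda)$ and all $r$ we obtain
\[
S(N^r)-S(A^r)\leq r\,(\log n-s_{k,t}+\eps_k+5\lambda\log k).
\]
We insert this in \eqref{eq:LSD}, let $n\to\infty$, and then let $\lambda\to0$.
\end{proof}

\subsection{Consequences of Theorem \ref{thm:capacity}}

\subsubsection*{Example 1: fixed $t$}
Both errors vanish as $k\to\infty$, and \eqref{eq:s} gives \eqref{eq:main}. For the maximally mixed input we have $\Phi_n^C(\pi_X)\to\pi_A$, so that $I_c(\pi_X,\Phi_n)\leq\log(n/k)+o(1)$. This input misses the capacity by at least $t\log k-h(t)-o(1)$.

\subsubsection*{Example 2: equal input and output dimensions}
If $d_n=n$, then $t=1/k$, $\eta_{k,t}=7/(3k)$ and $s_{k,t}=\log k-O(1/k)$. The capacity is $\log(n/k)+o(1)$, in the same order of limits.

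\begin{remark}\label{rem:twoway}
With two-way classical communication, the hashing inequality \cite{devetak-winter} for the Choi state gives the rate $\log d_n-\log k=\log(tn)+o(1)$. For fixed $t$ this exceeds $Q(\Phi_n)$ by $(1-t)\log k-O(1)$. Every upper bound which remains valid with two-way assistance is off by at least this amount. This includes the transposition bound \cite{holevo-werner,mhrw}.
\end{remark}

\section{Violation of additivity}\label{sec:violation}

\subsection{An erasure channel as partner}
Let $\cE_k(\rho)=\frac12\rho\oplus\frac12\Tr[\rho]$ for $\rho\in\M_k$. This channel is its own complementary channel, and $Q(\cE_k)=0$ \cite{bds}. Its use as a partner goes back to \cite{smith-yard}.

\begin{theorem}\label{thm:violation}
For every $t\in(0,1)$ there is $k_0(t)$ such that, for $k\geq k_0(t)$, every $(k,t)$-admissible sequence satisfies
\[
\liminf_{n\to\infty}\big[Q(\Phi_n\otimes\cE_k)-Q(\Phi_n)-Q(\cE_k)\big]\geq\frac{t(1-t)}{110}.
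\]
For $t=1/2$ the right-hand side can be replaced by $1/40$. In particular, these bounds hold almost surely for the Haar random channel.
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$, and put $l=\lceil\alpha k\rceil$ and $x=(1-t)\alpha$. We use the input $\rho_n^{(l)}$ and send $F\subset\C^k$ through $\cE_k$. The output is $\frac12\sigma_{NF}\oplus\frac12\sigma_N$, and the environment is $\frac12\sigma_A\oplus\frac12\sigma_{AF}$. Hence
\[
2Q(\Phi_n\otimes\cE_k)\geq S(\sigma_{NF})+S(\sigma_N)-S(\sigma_A)-S(\sigma_{AF}).
\]
Below, $o(1)$ denotes a term which vanishes when $n\to\infty$ and then $k\to\infty$, at a rate in $k$ depending only on $t$ and $\alpha$. Proposition \ref{prop:adapted} and \eqref{eq:flat} give
\begin{align*}
S(\sigma_{NF})&\geq\log(nl)-\log\big(1+(1+3t)x\big)-o(1),\\
S(\sigma_N)&\geq\log n-o(1),\\
S(\sigma_A)&=h(t)+t\log l+(1-t)\log k-g(x)+o(1),\\
S(\sigma_{AF})&\leq h(t)+(1-t)\log(kl)+o(1).
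\end{align*}
The terms in $\log l$ cancel. Subtracting the upper bound of Theorem \ref{thm:capacity}, we find
\[
Q(\Phi_n\otimes\cE_k)-Q(\Phi_n)\geq\tfrac12\big[g(x)-\log\big(1+(1+3t)x\big)\big]-o(1).
\]

By convexity of $s\mapsto s\log s$, we have $g(x)\geq x\,(1+\log(t/x))$. Take $\alpha=te^{-4}$. Then $g(x)\geq5x$, whereas $\log(1+(1+3t)x)\leq4x$. The main term is therefore at least
\[
\frac x2=\frac{t(1-t)}{2e^4}>\frac{t(1-t)}{110}.
\]
For $t=1/2$, take $\alpha=1/8$. The main term is then $\frac12\big[\frac9{16}h(\frac19)-\log\frac{37}{32}\big]=0.0255\ldots>1/40$.
\end{proof}

\begin{remark}\label{rem:degradable}
Suppose that $\Phi_n$ is a degradable channel $\Xi$ followed by another channel, as in the method of \cite{smith-smolin}. Capacity is additive on degradable channels \cite{devetak-shor}, and $\cE_k$ is degradable. Thus $Q(\Xi)=Q(\Xi\otimes\cE_k)\geq Q(\Phi_n\otimes\cE_k)$. By Theorem \ref{thm:violation}, no such extension gives the upper bound in \eqref{eq:main}.
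\end{remark}

\subsection{Arbitrary fixed partners}
Our last result bounds the potential capacity of \cite{winter-yang}, restricted to partners which do not depend on $n$. The partner may depend on $k$ and $t$.

\begin{theorem}\label{thm:partner}
Let $k\geq2$ and $t\in(0,1)$, let $(\Phi_n)$ be $(k,t)$-admissible, and let $\Psi$ be a fixed finite-dimensional channel. Then
\[
\limsup_{n\to\infty}\big[Q(\Phi_n\otimes\Psi)-Q(\Phi_n)-Q(\Psi)\big]\leq3+h(t)+\eta_{k,t}.
\]
\end{theorem}

\begin{proof}
Fix $\lambda\in(0,1)$, choose $K$, $\delta$ and $n_0$ as in \eqref{eq:choice}, and let $n\geq n_0$. Fix $r$, and let $J$, $B$ and $E$ be the input, output and environment of $\Psi^{\otimes r}$. For a state $\rho$ on $X^{\otimes j}\otimes J$, put
\[
G_j(\rho)=S(A^jE)-S(B)+\lambda\dft(\rho),
\]
where the first two entropies are taken after the Stinespring isometries.

{\bf Step 1:} We show by induction on $j$ that
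\begin{equation}\label{eq:partner}
G_j(\rho)\geq-rQ(\Psi)+j\big((1-t)\log k-3-2\lambda\log k\big).
\end{equation}
For $j=0$ this follows from \eqref{eq:LSD}. For $j\geq1$, let $R=X^{\otimes(j-1)}\otimes J$ and $E'=A^{j-1}E$. Identity \eqref{eq:chain} holds with $S(A|E')$ in place of $S(A|B)$. As before, this settles the case $\log d_n-S(X|R)>K$.

In the other case, take $\omega$ from Proposition \ref{prop:simulation}. Let $\xi$ be the marginal of $W_1\omega W_1^*$ on $A\otimes R$, and use the same letter for its image on $A\otimes E'\otimes B$. Note that $\xi_R=\rho_R$. By \eqref{eq:split}, Lemma \ref{lem:interference} and the concavity of the entropy,
\begin{equation}\label{eq:crude}
S(AE')_\rho\geq(1-t)\big(\log k+S(E')_\rho\big)+t\,S(AE')_\xi-3-\lambda\log k.
\end{equation}
Measure $A$ in an orthonormal basis on the state $\xi$. This splits $\rho_R$ into a mixture $\sum_xq_x\rho_x$ of $k$ states. Let $L$ purify $\xi_{AE'B}$. The conditional states on $LE'B$ are pure, so the concavity of the conditional entropy gives
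\[
S(AE')_\xi-S(B)=S(L|B)\geq\sum_xq_xS(L|B)_x=\sum_xq_x\big[S(E')_{\rho_x}-S(B)_{\rho_x}\big].
\]
Together with \eqref{eq:crude}, \eqref{eq:mixing} and $\dft(\rho)\geq\dft(\rho_R)$, this yields
\[
G_j(\rho)\geq(1-t)\,G_{j-1}(\rho_R)+t\sum_xq_xG_{j-1}(\rho_x)+(1-t)\log k-3-2\lambda\log k.
\]
This proves \eqref{eq:partner}.

{\bf Step 2:} Let $d_\Psi$ be the input dimension of $\Psi$, and let $\rho$ be a state on $X^{\otimes r}\otimes J$. The Araki--Lieb inequality gives $\dft(\rho)\leq\dft(\rho_{X^r})+2r\log d_\Psi$. We use $S(N^rB)\leq S(N^r)+S(B)$ and apply \eqref{eq:output} to $\rho_{X^r}$:
\[
S(N^rB)-S(A^rE)\leq r\log n+2\lambda r\log(kd_\Psi)-G_r(\rho).
\]
Insert \eqref{eq:partner} and take the supremum in \eqref{eq:LSD}. Letting $n\to\infty$ and then $\lambda\to0$, we obtain
\[
\limsup_{n\to\infty}\big[Q(\Phi_n\otimes\Psi)-\log n\big]\leq Q(\Psi)-(1-t)\log k+3.
\]
It remains to subtract the lower bound of Theorem \ref{thm:capacity} and to use $s_{k,t}\leq(1-t)\log k+h(t)$.
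\end{proof}

\section{Discussion}
For fixed $t$ and large $k$, the Bell state plays two different roles. As an input of conjugate channels, it lowers the entropy of the environment, but Theorem \ref{thm:entropy} shows that this effect is unavailable to the highly mixed inputs which carry quantum information. Once pulled back through the isometry, it gives a mixed input which violates additivity with an erasure channel.

Our results have several limits. The capacity is located only within the window $[-\eta_{k,t},\eps_k]$, and we do not obtain its exact value at fixed $k$. Since $\eps_k$ decays like $(\log\log k)^2/\log k$, the value of $k_0(t)$ given by the proof is very large. The best constant for fixed partners lies between those of Theorems \ref{thm:violation} and \ref{thm:partner}, and partners which grow with $n$ are not covered in general. Finally, the method needs inputs of nearly maximal entropy. It gives no upper bound on the classical or private capacity of $\Phi_n$, nor on the quantum capacity of $\Phi_n^C$.

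\end{document}
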